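# How Many Noise Records Does Privacy Need? A Square-Root Barrier and Tight Risk Bounds for Noise-Augmented Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise augmentation seeks differential privacy (DP) by appending $n_e$ artificial records to $n$ real ones and calling an ordinary unconstrained, unpenalized solver. Li and Liu justify it in the limit $n_e\to\infty$. We study how small $n_e$ can be when the artificial records are independent of the data but otherwise arbitrary.

Our lower bounds cover a class of smooth Lipschitz losses that includes the logistic and smoothed hinge losses. They assume dimension $p\ge2$, $\epsilon\le1$, $n\gtrsim p/\epsilon$ and $\delta\le\sqrt{\epsilon/n}$. Pure DP is impossible for every finite $n_e$. Under $(\epsilon,\delta)$-DP, the expected total norm of the artificial records is $\Omega(\sqrt{np/\epsilon})$, and the worst excess risk over well-conditioned data sets is $\Omega(\min\{1/p,\mathcal R\})$, where
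$$\mathcal R=\min\Big\{\frac{p}{\epsilon n},\ \frac{p^2}{\epsilon^2\min\{n,n_e\}^2}\Big\}.$$
For logistic regression with $\epsilon\min\{n,n_e\}\gtrsim(p\log(n/\delta))^3$, we construct a private scheme with excess risk $O(\mathcal R+p^2\log(1/\delta)/(\epsilon n)^2)$ on these data sets. In that regime the bounds agree up to constants whenever $n_e\le n/\sqrt{\log(1/\delta)}$, and matching the standard guarantee of objective perturbation takes almost as many artificial records as real ones.

**keywords**: differential privacy, empirical risk minimization, logistic regression, lower bound, noise augmentation, over-regularization

## 1 Introduction

### 1.1 Background

Objective perturbation privatizes empirical risk minimization (ERM) by adding a random linear term and a ridge term to the loss [4, 9]. In their NAPP-ERM procedure, Li and Liu [10] propose to realize both terms with $n_e$ artificial records. The augmented data can then be passed to any standard regression routine. Their privacy and utility proofs concern the quadratic perturbation obtained as $n_e\to\infty$, while their experiments take $n_e=10^4$.

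The approximation error at a fixed parameter value does not involve $n$, so one might expect a moderate $n_e$ to serve for every sample size. Privacy, however, must also hold on data sets that push the estimate far from the origin. There each artificial loss is nearly piecewise linear and the simulated ridge disappears. We ask whether a better design of the records can avoid this, and at what cost in accuracy.

### 1.2 Related Work

The analysis of objective perturbation was repaired and sharpened in [12] and extended to small ridge parameters in [7]. Cortild and Cartis [5] use a random quadratic, and Watkins and Arora [15] treat finite runs of gradient descent. These works all rely on a strongly convex objective.

For least squares, artificial records produce an exact quadratic. Sheffet [13] shows that $p+O(\epsilon^{-2}\log(1/\delta))$ Gaussian records then give DP for every $n$. This is the closest positive result, and we show that it has no analogue for our losses. Das and Dasgupta [6] prove that an implicit ridge is unavoidable when a noisy regression sketch with public randomness is released. In our setting only a minimizer is released. Lower bounds for general private estimation in generalized linear models have order $p^2/(\epsilon n)^2$ [3], and ours are polynomially larger when $n_e$ is polynomially smaller than $n$.

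We borrow several tools: group privacy applied to disjoint events, as in packing arguments [8]; the private Assouad method [1]; the Kac–Rice formula [2]; and the multi-affine expansion of expected determinants [11].

### 1.3 Our Contributions

The lower bounds apply to the losses of Assumption 1, an unconstrained solver, data-independent noise, and the parameter range (2).

1. Every nonnegative random convex perturbation that gives DP has slopes of order at least $\sqrt{n/\epsilon}$ with constant probability (Theorem 1). Hence the noise records have total norm of order at least $\sqrt{np/\epsilon}$ (Corollary 2).
2. No bounded number of records gives pure DP (Proposition 3).
3. Every private scheme has excess risk $\Omega(\min\{1/p,\mathcal R\})$ on some well-conditioned data set (Theorem 5).
4. For logistic regression in the large-sample range (3), an explicit scheme matches this bound up to a constant factor and an additive $p^2\log(1/\delta)/(\epsilon n)^2$ (Theorems 4 and 6).

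## 2 Preliminaries

We encode a covariate $x$ with label $y=\pm1$ as the record $z=-yx$. A data set $D$ consists of $n$ records in the Euclidean unit ball of $\mathbb R^p$, and $L_D(\theta)=\sum_{z\in D}\ell(z^T\theta)$. We write $|\cdot|$ for the Euclidean norm and $u_1,\dots,u_p$ for the standard basis.

**Definition 1 ($(\epsilon,\delta)$-DP).** A mechanism $\hat\theta$ is $(\epsilon,\delta)$-DP if $\Pr(\hat\theta(D)\in S)\le e^\epsilon\Pr(\hat\theta(D')\in S)+\delta$ for all measurable $S$ and all $D,D'$ that differ in one record.

If $D$ and $D'$ differ in $j$ records, iterating the definition gives
$$\Pr(\hat\theta(D)\in S)\le e^{j\epsilon}\big(\Pr(\hat\theta(D')\in S)+j\delta\big).\tag{1}$$

**Assumption 1.** The loss $\ell:\mathbb R\to[0,\infty)$ is convex, and $\ell'$ is absolutely continuous with $0\le\ell'\le1$. Almost everywhere, $\ell''(t)\le\min\{1,t^{-2}\}$, and $\ell''\ge\mu>0$ on $(-1,0)$.

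Examples are the logistic loss $\log(1+e^t)$, with $\mu=1/6$, and the smoothed hinge loss discussed in [10], with $\ell'(t)=\min\{1,(1+t)_+\}$ and $\mu=1$. The positive constants $c,C$ depend only on $\mu$ and may change from line to line.

**Definition 2 (augmentation scheme).** A scheme of size $n_e$ draws at most $n_e$ vectors $\mathbf e_i\in\mathbb R^p$ and releases a minimizer $\hat\theta(D)$ over $\mathbb R^p$ of
$$L_D(\theta)+\Phi(\theta),\qquad \Phi(\theta)=\sum_i\ell(\mathbf e_i^T\theta).$$
The joint law of the $\mathbf e_i$ may depend on $n,p,\epsilon,\delta$, but not on $D$. The records may be dependent and unbounded, and they are kept secret. Ties are broken arbitrarily, and the output is arbitrary if no minimizer exists.

**Definition 3 (accuracy).** A data set is *regular* if $L_D$ has a minimizer $\theta_D$ with $|\theta_D|\le\sqrt p$ and, for all $\theta$,
$$\mathcal E_D(\theta):=\frac{L_D(\theta)-L_D(\theta_D)}n\ge\frac{\mu}{32p}\min\{|\theta-\theta_D|,|\theta-\theta_D|^2\}.$$
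A scheme is *$\alpha$-accurate* if $\Pr(\mathcal E_D(\hat\theta(D))\le\alpha)\ge0.99$ for every regular $D$.

Regularity is the scaling of a well-conditioned design with unit-norm covariates and linear predictors of order one. Accuracy is required only on regular data sets, and privacy on all of them.

The lower bounds assume, for a sufficiently large $C$,
$$p\ge2,\qquad 0<\epsilon\le1,\qquad \epsilon n\ge Cp,\qquad \delta\le\sqrt{\epsilon/n}.\tag{2}$$
The last condition is weaker than the customary $\delta\le1/n$. Throughout, $k=\lceil1/\epsilon\rceil$. The proofs of the numbered results are in the supplementary materials.

## 3 Limits of Noise Augmentation

### 3.1 The Square-Root Barrier

Let $\mathrm{Lip}_j(\Phi)$ be the Lipschitz constant of $\Phi$ along coordinate $j$.

**Theorem 1 (square-root barrier).** *Suppose Assumption 1 and (2) hold. Let $\Phi:\mathbb R^p\to[0,\infty)$ be any random convex function whose law does not depend on $D$. If releasing a minimizer of $L_D+\Phi$ is $(\epsilon,\delta)$-DP, then for all $j\ne j'$ and $M\ge0$,*
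$$\Pr\big(\mathrm{Lip}_j(\Phi)\le M,\ \mathrm{Lip}_{j'}(\Phi)\le M\big)\le\frac{C(1+\epsilon M)}{\sqrt{\epsilon n}}.$$

The proof is a double count. Real records hold the estimate at distance about $\sqrt{\epsilon n}$ from the origin, where there is room for about $\sqrt{\epsilon n}$ disjoint slabs of unit width. A chain of $O(1+\epsilon M)$ data sets sweeps the estimate across all the slabs. For any one slab, $O(1/\epsilon)$ further records form a trap that the sweep cannot skip. Privacy says that the trap barely changes the output law. The untrapped chain must therefore visit a constant fraction of the slabs on average, which a short chain cannot do.

The theorem also covers lasso penalties with nonnegative random weights and no ridge term. For noise records it gives the following.

**Corollary 2 (total norm).** *Under Assumption 1 and (2), every $(\epsilon,\delta)$-DP scheme satisfies, for all $\gamma>0$,*
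$$\Pr\Big(\sum_i|\mathbf e_i|\le\gamma\sqrt{np/\epsilon}\Big)\le C\big(\gamma+(\epsilon n)^{-1/2}\big).$$
*In particular, if the noise records lie in the unit ball, then $n_e\ge c\sqrt{np/\epsilon}$, whatever the accuracy.*

### 3.2 Pure DP

**Proposition 3.** *Under Assumption 1, if $n\ge2p+1$, no scheme of finite size is $(\epsilon,0)$-DP for any finite $\epsilon$.*

### 3.3 Consequences for NAPP-ERM

Consider NAPP-ERM for logistic regression with a ridge target, run through an unconstrained routine as suggested in [10, Sec. 3.4]. Its records are then independent of the data. Up to sign, each is a $N(0,8\bar\Lambda I/n_e)$ vector plus $2b/n_e$, where $\bar\Lambda$ is the realized ridge parameter and $b$ is the DP noise. Hence
$$\mathbb E\sum_i|\mathbf e_i|\le\sqrt{8\bar\Lambda n_ep}+2\,\mathbb E|b|.$$

By Proposition 3, this implementation is never $\epsilon$-DP once $n\ge2p+1$. If (2) holds and $\mathbb E|b|\le c\sqrt{np/\epsilon}$, Corollary 2 shows that $(\epsilon,\delta)$-DP requires
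$$n_e\bar\Lambda\ge cn/\epsilon.$$
The recommended level $\bar\Lambda\asymp1/\epsilon$ thus needs $n_e\ge cn$. These statements concern the finite procedure, not its limit as $n_e\to\infty$.

## 4 A Matching Scheme for Logistic Regression

### 4.1 Computational Algorithm

In this section $\ell$ is the logistic loss and $\sigma=\ell'$. We assume, for a sufficiently large $C$,
$$p\ge2,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad \epsilon\min\{n,n_e\}\ge C\big(p\log(n/\delta)\big)^3.\tag{3}$$
The large absolute constants $A$ and $C_0$ below are fixed before the constant in (3).

**Algorithm 1.** Set
$$m=\min\{n,n_e\},\qquad N=\lfloor m/(2k)\rfloor,\qquad s=A\sqrt{n/k}\,/N,$$
$$R=C_0p\log(n/\delta),\qquad \tau=8\sqrt{\log(16/\delta)}/\epsilon,\qquad Q=\lceil2\tau R^{3/2}\rceil.$$

1. *Curvature batch.* Draw $N$ independent $N(0,s^2I)$ records and include $k$ copies of each.
2. *Label batch.* Independently draw $b\sim N(0,\tau^2I)$. Let $\beta_j=\beta_j(b)$ be the integer in $[1-Q,Q-1]$ nearest to $Rb_j$. For each $j$, include $Q+\beta_j$ copies of $u_j/R$ and $Q-\beta_j$ copies of $-u_j/R$.
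3. Release the maximum likelihood estimate on the augmented data.

Under (3), the number of noise records is $kN+2pQ\le m$. Put $h(t)=\ell(t)+\ell(-t)$. Since $\ell(t)-\ell(-t)=t$, the label batch contributes exactly
$$Q\sum_jh(\theta_j/R)+\beta^T\theta/R.\tag{4}$$
It supplies a linear noise term with no Taylor error. It also makes the minimizer exist and be unique.

### 4.2 Guarantees of DP

**Theorem 4 (DP guarantee).** *Under (3), Algorithm 1 is $(\epsilon,\delta)$-DP.*

Here $N$ may be polylogarithmic in $n$, so the realized Hessian of $\Phi$ has no useful lower bound. We instead average the Jacobian determinant over the secret records. Their mean curvature protects the directions orthogonal to $\hat\theta$. The remaining direction is protected by the other records, which cannot push $\hat\theta$ outward without creating curvature.

Suppose also that $m\ge C\sqrt{n(p+\log(n/\delta))/\epsilon}$. By Gaussian concentration, all records then lie in the unit ball with probability at least $1-\delta$. Projecting them onto the ball gives an $(\epsilon,5\delta)$-DP scheme. So in the range (3), the last claim of Corollary 2 is sharp up to the logarithm.

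## 5 Utility Analysis

### 5.1 Excess Risk Bounds

Recall that $\mathcal R=\min\{p/(\epsilon n),\ p^2/(\epsilon\min\{n,n_e\})^2\}$.

**Theorem 5 (lower bound).** *Under Assumption 1 and (2), every $(\epsilon,\delta)$-DP, $\alpha$-accurate scheme of size $n_e$ has*
$$\alpha\ge c\min\{1/p,\ \mathcal R\}.$$

**Theorem 6 (upper bound).** *For the logistic loss and under (3), Algorithm 1 is $\alpha$-accurate with*
$$\alpha\le C\Big(\mathcal R+\frac{p^2\log(1/\delta)}{\epsilon^2n^2}\Big).$$

### 5.2 Number of Records Required

For logistic regression under (2) and (3), we have $\mathcal R\le1/p$. The optimal excess risk therefore has three regimes.

| Number of noise records | Optimal excess risk, up to constants |
|---|---|
| $n_e\le\sqrt{np/\epsilon}$ | $p/(\epsilon n)$ |
| $\sqrt{np/\epsilon}\le n_e\le n/\sqrt{\log(1/\delta)}$ | $p^2/(\epsilon n_e)^2$ |
| $n_e\ge n/\sqrt{\log(1/\delta)}$ | $p^2/(\epsilon n)^2$, within a factor $\log(1/\delta)$ |

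In the middle regime, more real data do not improve the optimal rate.

For example, fix $p$ and $\epsilon$ and take $\delta=n^{-2}$. The excess risk can be $o(1/n)$, and so negligible next to sampling error, if and only if $n_e/\sqrt n\to\infty$. It can be $O(n^{-2}\log n)$, the guarantee of Gaussian objective perturbation on regular data, if and only if $n_e=\Omega(n/\sqrt{\log n})$.

## 6 Discussion

For the losses considered here, a finite set of noise records cannot replace a ridge penalty at no cost. The records must supply curvature far from the origin. Unless they are numerous, doing so over-regularizes the estimate near the origin.

The lower bounds do not cover explicit ridge terms, parameter constraints, post-processing of the minimizer, or records adapted to earlier fits. The last case includes the later iterations of NAPP-ERM with a lasso target. Tightness is proved only for the logistic loss under (3). We have not optimized the constants or the exponent in (3), and a factor $\log(1/\delta)$ remains open in the third regime.

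# Supplementary Materials

Assumption 1 gives $\mu\le1$ and
$$\ell'(0)\ge\mu,\qquad \ell'(-\tfrac12)\ge\mu/2,\qquad \ell'(y)-\ell'(-y)\ge\mu\min\{y,1\}\quad(y\ge0).\tag{5}$$
By continuity there is $\lambda\in(0,1]$ with $\lambda\ell'(\lambda/2)=\ell'(-1/2)$. Define
$$P(x)=\ell(-x)+\ell(\lambda x).$$
This function is minimized at $1/2$, is $\mu$-strongly convex on $[0,1]$, and has a 2-Lipschitz derivative. In particular,
$$|P'(x)|\le\mu/4\ \Longrightarrow\ x\in[\tfrac14,\tfrac34].\tag{6}$$
All data sets below are padded to size $n$ with zero records.

## S.1 Proofs of Theorem 1 and Corollary 2

Relabel the two coordinates as 1 and 2. Set
$$n_1=\lfloor n/4\rfloor,\quad B=\sqrt{n_1/k},\quad K=k\lceil2/\mu^2\rceil,\quad T=\Big\lceil\frac{2(M+K)}{\mu k}\Big\rceil+1.$$
Then $B\ge\sqrt{\epsilon n}/4$, $T\le C(1+\epsilon M)$ and $M+K<\mu kT/2$. If $T>\mu B/4$, the claimed bound exceeds 1 for large $C$. So assume $T\le\mu B/4$, which implies $B\ge4$.

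**The data sets.** For $l=0,\dots,T$, let $D_l$ consist of three groups:

- the $2p$ anchor records $\pm u_j$;
- $n_1$ copies each of $-u_1/B$ and $\lambda u_1/B$, with total loss $kB^2P(\theta_1/B)$;
- $kT$ steering records, of which $kl$ equal $(u_1-u_2)/2$ and the rest equal $(u_1+u_2)/2$.

For $a\in[-1,1]$ put $v_a=(u_2-au_1)/2$. Obtain $D_{l,a}$ from $D_l$ by replacing $2K$ zero records with a trap, consisting of $K$ copies each of $v_a$ and $-v_a$. There is room for all these records, since $2p\le n/4$ and $kT+2K\le2kT\le n_1$. The anchors make each objective coercive, so minimizers exist. Define the slab
$$S_a=\{\theta:\ \theta_1\ge B/4,\ |v_a^T\theta|\le1\}.$$

**Claim.** If $\mathrm{Lip}_1(\Phi),\mathrm{Lip}_2(\Phi)\le M$, then for every $a$ there is an $l$ with $\hat\theta(D_{l,a})\in S_a$.

Fix such a $\Phi$ and an $a$. Together, $\Phi$, the anchors and the trap contribute at most $M+1+K/2\le M+K$ in absolute value to each of the first two coordinates of a subgradient.

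At any minimizer, stationarity in $\theta_1$ gives
$$kB\,|P'(\theta_1/B)|\le M+K+kT/2\le kT.$$
By (6), $\theta_1\in[B/4,3B/4]$.

For $l=T$, stationarity in $\theta_2$ gives
$$\frac{kT}2\,\ell'\Big(\frac{\theta_1-\theta_2}2\Big)\le M+K<\frac{\mu kT}2.$$
By (5), $\theta_2>\theta_1$, so $v_a^T\theta>0$. Symmetrically, $l=0$ gives $\theta_2<-\theta_1$ and $v_a^T\theta<0$. Hence there are consecutive outputs $\theta=\hat\theta(D_{l,a})$ and $\theta'=\hat\theta(D_{l+1,a})$ with $v_a^T\theta<0\le v_a^T\theta'$.

Suppose neither lies in $S_a$, so that $v_a^T\theta<-1$ and $v_a^T\theta'>1$. Put $d=v_a^T(\theta'-\theta)>2$ and $\Delta=|\theta'_1-\theta_1|$. Then $|\theta'_2-\theta_2|\le2d+\Delta$.

The two objectives differ by a function of $(\theta_1,\theta_2)$ whose partial derivatives are at most $k$ in absolute value. Subtract the two stationarity conditions and take the inner product with $\theta'-\theta$. Every convex term of the first objective contributes a nonnegative amount. The trap contributes at least $2\mu Kd$ by (5), and the term $kB^2P(\theta_1/B)$ contributes at least $\mu k\Delta^2$. Thus
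$$2\mu Kd+\mu k\Delta^2\le2k(d+\Delta).$$
Since $2\Delta-\mu\Delta^2\le1/\mu$ and $\mu K/k-1\ge1/\mu$, this forces $d\le1/2$. The contradiction proves the claim.

**Counting.** If $S_a$ and $S_{a'}$ meet, then $|a-a'|\le16/B$. So there is a set $\mathcal A$ of at least $B/10$ slopes with pairwise disjoint slabs. Let $\pi$ be the probability in the theorem. The claim and (1) give
$$|\mathcal A|\pi\le\sum_{l=0}^T\sum_{a\in\mathcal A}\Pr(\hat\theta(D_{l,a})\in S_a)\le e^{2K\epsilon}\sum_{l=0}^T\sum_{a\in\mathcal A}\big(\Pr(\hat\theta(D_l)\in S_a)+2K\delta\big).$$
For each $l$, the probabilities in the last sum add up to at most 1. Therefore
$$\pi\le e^{2K\epsilon}(T+1)\,(10/B+2K\delta).$$
Theorem 1 follows because $K\epsilon\le C$ and $K\delta\le C/\sqrt{\epsilon n}$. ∎

**Corollary 2.** For noise records,
$$\sum_j\mathrm{Lip}_j(\Phi)\le\sum_i\|\mathbf e_i\|_1\le\sqrt p\sum_i|\mathbf e_i|.$$
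On the event in the corollary, the average of $\mathrm{Lip}_j+\mathrm{Lip}_{j'}$ over pairs $j\ne j'$ is therefore at most $2\gamma\sqrt{n/\epsilon}$. At least half of the pairs then have both constants at most $M=4\gamma\sqrt{n/\epsilon}$. Averaging Theorem 1 over the pairs gives the bound. For the last claim, take $\gamma$ to be a small constant. ∎

## S.2 Proof of Proposition 3

Suppose the scheme is $(\epsilon,0)$-DP, so that neighboring data sets have the same null events. Let $D$ consist of the anchors $\pm u_j$, and write $J=L_D+\Phi$ and $\hat\theta=\hat\theta(D)$. By (5),
$$\mu\|\hat\theta\|_1\le J(\hat\theta)\le J(0)\le(n+n_e)\ell(0),$$
so $\hat\theta$ is bounded. Let $\theta'$ be the output, with the same noise records, after one zero record is replaced by $z\ne0$.

If $\hat\theta=0$ almost surely, then $\nabla J(0)=0$. The new objective has gradient $\ell'(0)z\ne0$ at the origin, so $\theta'\ne0$ almost surely. This contradicts DP.

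Otherwise we can choose $z$ in the unit ball with $a:=\operatorname{ess\,sup}(-z^T\hat\theta)\in(0,1/2]$. By DP, $z^T\theta'\ge-a$ almost surely. For $t>0$, optimality of $\hat\theta$ and of $\theta'$ gives
$$J(\hat\theta)+\ell(-a)\le J(\theta')+\ell(z^T\theta')\le J((1+t)\hat\theta)+\ell((1+t)z^T\hat\theta).$$

The function $t\mapsto J((1+t)\hat\theta)$ has derivative zero at $t=0$. Its second derivative is at most $n+n_e$, because $y^2\ell''(y)\le1$. Letting $z^T\hat\theta$ approach $-a$, we obtain
$$\ell(-a)-\ell(-(1+t)a)\le(n+n_e)t^2/2.$$
This fails for small $t$, since $a\,\ell'(-a)>0$ by (5). ∎

## S.3 Proof of Theorem 4

We use three standard facts [14].

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- An $a\times a'$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt{a'}$.
- For $N\ge Cp$ i.i.d. points in $\mathbb R^p$, all half-spaces have empirical measure within $0.05$ of their probability, except with probability $Ce^{-cN}$.

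Condition (3) makes $N/R^3$ as large a constant as we need.

### Rescaling and smoothing

Divide the objective by $k$ and rename $s\theta$ as $\theta$. With $\kappa=1/s$, the objective becomes
$$J(\theta)=F(\theta)+\sum_{i=1}^N\ell(\mathbf e_i^T\theta),\qquad F(\theta)=\frac1k\sum_l\ell(\tilde z_l^T\theta).$$
The $\mathbf e_i$ are now standard Gaussian. The $\tilde z_l$ are the real records and the label batch, multiplied by $\kappa$. They have norm at most $\kappa$ and total weight at most $w=2n/k\ge4N$. Our choice of $s$ gives
$$N^2/w=A^2\kappa^2/2,\qquad N\ge A^2\kappa^2.\tag{7}$$
Write
$$g=\nabla F(\theta),\qquad H=\nabla^2F(\theta),\qquad X_i=\sigma(\mathbf e_i^T\theta)\mathbf e_i,\qquad W=\mathbb E[\ell''(\mathbf e_1^T\theta)\mathbf e_1\mathbf e_1^T].$$

We add to $J$ a term $\zeta^T\theta$, where $\zeta$ is independent and uniform on a centered ball of radius less than $\min\{1,\kappa/(kR)\}$. Let $\varphi$ be its density. The label batch gives $F\ge\kappa\|\theta\|_1/(kR)$, so a unique minimizer still exists.

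As the radius tends to zero, this minimizer converges almost surely to that of $J$. The DP inequality passes to such limits [9], as one sees by testing against continuous functions with values in $[0,1]$. It therefore suffices to treat the smoothed mechanism.

### Location and curvature

Let $\mathcal G$ be the event that both of the following hold:

- the matrix with rows $\mathbf e_i$ has operator norm at most $2\sqrt N$;
- for every unit vector $u$, at least $N/4$ indices satisfy $\mathbf e_i^Tu>1/2$.

Then $\Pr(\mathcal G^c)\le Ce^{-cN}\le\delta/4$. Given $D$ and $b$, define
$$\Omega=\{|\theta|\le32\}\cup\{\theta:\ \theta^Tg\le-N|\theta|/40,\ |g|\le3N\}.$$

**Lemma 7.** *On $\mathcal G$ the output lies in $\Omega$. Every $\theta\in\Omega$ satisfies $|\theta|\le40w/N$ and, for all $|z|\le\kappa$,*
$$\ell''(z^T\theta)zz^T\preceq CA^{-2}(H+NW).$$

*Proof.* Put $t=|\theta|$. We have $y\sigma(y)\ge-1$ for all $y$, and $y\sigma(y)\ge y/2$ for $y\ge0$. On $\mathcal G$ it follows that
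$$\theta^T\sum_iX_i\ge Nt/16-N,\qquad \Big|\sum_iX_i\Big|\le2N.$$
At the output, $g=-\sum_iX_i-\zeta$, which proves the first claim. The bound on $t$ follows from $\theta^Tg\ge-w$.

If $t\le32$, then $W\succeq cI$, and (7) gives the matrix inequality. Let $t>32$, and write a test vector as $x=a\theta+x_\perp$ with $x_\perp\perp\theta$.

*Case 1: $|x_\perp|\ge|a|\min\{t/240,1/\kappa\}$.* Then $|z^Tx|\le(241+|z^T\theta|)\kappa|x_\perp|$, so
$$\ell''(z^T\theta)(z^Tx)^2\le C\kappa^2|x_\perp|^2.$$
The matrix $W$ is block diagonal with respect to $\theta$ and $\theta^\perp$. On $\theta^\perp$ it is the scalar $\mathbb E\ell''(\mathbf e_1^T\theta)\ge c/t\ge cN/w$. By (7), $x^TNWx\ge cA^2\kappa^2|x_\perp|^2$, as required.

*Case 2: otherwise.* Scale $x$ so that $a=1$. Then
$$g^Tx\le-Nt/40+3Nt/240=-Nt/80.$$
Any $l$ with $\tilde z_l^Tx<0$ has $\tilde z_l^T\theta\le1$, and $\sigma(y)^2=e^y\ell''(y)\le3\ell''(y)$ for $y\le1$. Cauchy–Schwarz over these $l$ gives
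$$(Nt/80)^2\le\Big(\frac1k\sum_{l:\ \tilde z_l^Tx<0}\sigma(\tilde z_l^T\theta)\,|\tilde z_l^Tx|\Big)^2\le3w\,x^THx.$$
By (7), $x^THx\ge cA^2\kappa^2t^2$, while $(z^Tx)^2\le2\kappa^2t^2$. ∎

### The density of the gradient

Fix $\theta\ne0$. Let $\mathcal G_\theta$ be the event that $\mathbf e_i^T\theta>0$ for at least $N/5$ indices $i>p$. Note that $\mathcal G\subset\mathcal G_\theta$. Define
$$f(y)=\mathbb E\Big[1_{\mathcal G_\theta}\,\varphi\Big(y-\sum_{i>p}X_i\Big)\Big].$$

**Lemma 8.** *We have $f\le3$. With $\Gamma=C\sqrt{R/N}$, whenever $|y-y'|\le2/\Gamma$,*
$$f(y)\le e^{\Gamma|y-y'|}f(y')+4e^{-R}.$$

*Proof.* Put $t=|\theta|$ and $\xi_i=\mathbf e_i^T\theta/t$. Condition on $I=\{i>p:\xi_i>0\}$, of size $\nu\in[N/5,N]$, and on the records outside $I$. Write $(\xi_i)_{i\in I}=r\omega$ with $|\omega|=1$, and condition on $\omega$ as well. Then $r$ has the chi density $\chi(r)\propto r^{\nu-1}e^{-r^2/2}$.

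The component of $\sum_{i\in I}X_i$ along $\theta$ is $\psi(r)$. Given $r$, its orthogonal component is $N(0,V(r)I_{p-1})$. Here
$$\psi(r)=\sum_ir\omega_i\sigma(tr\omega_i),\qquad V(r)=\sum_i\sigma(tr\omega_i)^2\in[\nu/4,\nu].$$
For $\phi(y)=y\sigma(y)$ and $y\ge0$, we have $\phi'(y)\ge1/2$, $|y\phi''(y)|\le C$ and $y\sigma'(y)\le C$. Hence, uniformly in $t$,
$$\psi'\ge\|\omega\|_1/2\ge1/2,\qquad |\psi''/\psi'|+|V'/V|\le C/r.$$
The conditional density of the sum at the point $(\psi(r),v)$ is
$$f_\omega=\frac{\chi(r)}{\psi'(r)}\,(2\pi V(r))^{-(p-1)/2}\,e^{-|v|^2/(2V(r))}.$$

The mode of $\chi$ is $\bar r=\sqrt{\nu-1}$. We have $(\log\chi)''\le-1$ everywhere. We also have $(\log\chi)''\ge-2$ to the right of $\bar r$, which gives $\chi(\bar r)\le2/\sqrt\pi$. Therefore
$$f_\omega\le3\exp\big(-(r-\bar r)^2/2-|v|^2/(2\nu)\big).$$

Suppose $\|\omega\|_1\ge\sqrt\nu/4$, and consider a point where $f_\omega>3e^{-R}$. There $|r-\bar r|\le\sqrt{2R}$ and $|v|\le\sqrt{2R\nu}$. Within distance $\sqrt N$ of this point, $r$ changes by at most a constant. Throughout that ball,
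$$|\partial_r\log f_\omega|\le C\sqrt R+CR/r\le C\sqrt R,\qquad |\nabla_v\log f_\omega|\le C\sqrt{R/N}.$$
Since $\psi'\ge c\sqrt N$, the function $\log f_\omega$ is $\Gamma$-Lipschitz on the ball. We may take $C\ge2$, so that $2/\Gamma\le\sqrt N$. Thus $f_\omega(y)\le e^{\Gamma|y-y'|}f_\omega(y')+3e^{-R}$ for all $y,y'$ at distance at most $2/\Gamma$.

The condition on $\omega$ holds when $\sum_{i\in I}\xi_i\ge\nu/2$ and $r\le2\sqrt\nu$. It therefore fails with conditional probability at most $2e^{-c\nu}\le e^{-R}/3$, and in that case we use $f_\omega\le3$. Averaging over the conditioning and convolving with $\varphi$ completes the proof. ∎

### The determinant

Put $v_i=\ell''(\mathbf e_i^T\theta)^{1/2}\mathbf e_i$. For $G\succeq0$, let $\Delta_I(G)$ be the coefficient of $\prod_{i\in I}t_i$ in $\det(G+\sum_it_iv_iv_i^T)$. Define
$$\Pi(G)=\sum_{j=0}^p\binom Nj\Delta_{\{1,\dots,j\}}(G).$$
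This quantity depends only on the first $p$ Gaussian records.

**Lemma 9.** *We have $\det(G+\sum_iv_iv_i^T)=\sum_{|I|\le p}\Delta_I(G)$. Each $\Delta_I$ is nonnegative and nondecreasing in $G$. For every vector $v$,*
$$\mathbb E\Pi(G+vv^T)-\mathbb E\Pi(G)\le2\,v^T(G+NW)^{-1}v\ \mathbb E\Pi(G).$$

*Proof.* Write $G$ as a sum of positive semidefinite rank-one terms. By Cauchy–Binet, the polynomial is multi-affine, and $\Delta_I$ is a sum of squared $p\times p$ determinants. Their columns are the $v_i$ with $i\in I$, together with vectors from $G$. This proves the first two claims.

For $|I|=j$, the coefficient $\Delta_I$ is the $j$th derivative of $\det$ at $G$ in the directions $v_iv_i^T$, $i\in I$. By multilinearity and independence, $\mathbb E\Delta_I=j!\,c_j(G)$, where $\det(G+tW)=\sum_jc_j(G)t^j$. So each $c_j$ is nonnegative and nondecreasing, and
$$\mathbb E\Pi(G)=\sum_jN(N-1)\cdots(N-j+1)\,c_j(G).$$
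Since $N\ge p^2$, each falling factorial lies in $[N^j/2,N^j]$. Thus $\mathbb E\Pi(G)\ge\frac12\det(G+NW)$, and the increment in the lemma is at most
$$\det(G+vv^T+NW)-\det(G+NW)=v^T(G+NW)^{-1}v\,\det(G+NW).\qquad∎$$

### Comparing the output densities

Fix $D$ and $b$. Given the Gaussian records, $\theta\mapsto-\nabla J(\theta)$ is a diffeomorphism onto an open set that contains the support of $\varphi$. The output density is therefore
$$\rho_{D,b}(\theta)=\mathbb E[\varphi(-\nabla J(\theta))\det\nabla^2J(\theta)].$$
Let $\rho^{\mathcal G}_{D,b}$ be the same expression with $1_{\mathcal G}$ inserted, and put $Y=X_1+\dots+X_p$. Expand the determinant by Lemma 9, use exchangeability, and condition on the first $p$ records. Since $1_{\mathcal G}\le1_{\mathcal G_\theta}\le1$, we get
$$\rho^{\mathcal G}_{D,b}(\theta)\le\mathbb E[\Pi(H)f(-g-Y)]\le\rho_{D,b}(\theta).\tag{8}$$

**The linear noise.** Let $D'$ replace the record $z$ of $D$ by $z'$, both in the original units. Put
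$$d(\theta)=\sigma(\kappa z^T\theta)z-\sigma(\kappa z'^T\theta)z'.$$
As in [9, 12], we control $b$ along $z$ and $z'$. Let $\mathcal T$ be the set of $b$ with
$$|z^Tb|,\ |z'^Tb|\le\tau\sqrt{2\log(16/\delta)},\qquad \|b\|_\infty\le\tau\sqrt R.$$
Then $\Pr(b\notin\mathcal T)\le\delta/2$. For $b\in\mathcal T$, the Gaussian density $q$ of $b$ satisfies
$$\log\frac{q(b)}{q(b+d(\theta))}\le\frac{2\sqrt{2\log(16/\delta)}}\tau+\frac2{\tau^2}\le\frac\epsilon2.\tag{9}$$

Fix $b\in\mathcal T$ and $\theta\in\Omega\setminus\{0\}$. Let $g'$ and $H'$ be the gradient and Hessian of $F$ at $\theta$ when the data set is $D'$ and the noise value is $b'=b+d(\theta)$. Neither $Rb$ nor $Rb'$ is clipped in Algorithm 1. By (4), only rounding separates $g$ from $g'$, so $|g-g'|\le\kappa\sqrt p/(kR)$. By (7), for large $C_0$,
$$\Gamma|g-g'|\le C\epsilon\sqrt{p/R}\le\epsilon/4.$$

**The Jacobian.** By (4), the Hessian of the label batch does not depend on $b$. Hence $H=H_0+vv^T$ and $H'\succeq H_0\succeq0$, where $vv^T$ is the contribution of $z$. That record has weight $1/k\le\epsilon$, so Lemma 7 gives
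$$vv^T\preceq C\epsilon A^{-2}(H_0+vv^T+NW).$$
For large $A$, this implies $v^T(H_0+NW)^{-1}v\le\epsilon/200$. Write $\Pi_0=\Pi(H_0)$ and $\Pi_1=\Pi(H)-\Pi_0\ge0$. Lemma 9 gives
$$\mathbb E\Pi_1\le(\epsilon/100)\,\mathbb E\Pi_0.\tag{10}$$

Let $Z=\mathbb E[\Pi_0f(-g'-Y)]$. By (8) and monotonicity, $Z\le\rho_{D',b'}(\theta)$. By Lemma 8,
$$\mathbb E[\Pi_0f(-g-Y)]\le e^{\epsilon/4}Z+4e^{-R}\,\mathbb E\Pi_0.\tag{11}$$

Set $r_0=4\sqrt{pR}$ and $\mathcal B=\{|Y|>r_0\}$. The operator norm bound for the first $p$ records gives $\Pr(\mathcal B)\le e^{-R}$. Also $\Gamma r_0\le1/2$, since $N/R^3$ is large. Let $f_*$ be the infimum of $f$ on the ball of radius $r_0$ about $-g'$. Outside $\mathcal B$, Lemma 8 gives $f(-g-Y)\le e^2f_*+4e^{-R}$, and by definition $f_*\le f(-g'-Y)$. Using $f\le3$ on $\mathcal B$, we obtain
$$\mathbb E[\Pi_1f(-g-Y)]\le(e^2f_*+4e^{-R})\,\mathbb E\Pi_1+3\,\mathbb E[\Pi_11_{\mathcal B}],$$
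$$f_*\,\mathbb E\Pi_0\le Z+3\,\mathbb E[\Pi_01_{\mathcal B}].$$

Combine these two bounds with (8), (10), (11) and Cauchy–Schwarz. Since $e^{\epsilon/4}+e^2\epsilon/100\le e^{\epsilon/2}$,
$$\rho^{\mathcal G}_{D,b}(\theta)\le e^{\epsilon/2}\rho_{D',b+d(\theta)}(\theta)+7e^{-R/2}\big(\mathbb E\Pi(H)^2\big)^{1/2}.\tag{12}$$

**Integration.** We have $\|H\|\le w\kappa^2\le2N^2$ and
$$\Pi(H)\le N^p\det\Big(H+\sum_{i\le p}v_iv_i^T\Big)\le N^p\Big(\|H\|+\sum_{i\le p}|\mathbf e_i|^2\Big)^p.$$
Chi-squared moments give $(\mathbb E\Pi(H)^2)^{1/2}\le n^{Cp}$, and Lemma 7 gives $\mathrm{vol}(\Omega)\le n^{Cp}$. These constants do not depend on $C_0$. For large $C_0$, the last term of (12) therefore integrates over $\Omega$ to at most $\delta/4$.

Adding the probabilities of $\mathcal G^c$ and of $b\notin\mathcal T$, and using (9), we find for every measurable $S$ that
$$\Pr(\hat\theta(D)\in S)\le\delta+e^\epsilon\int_S\int q(b+d(\theta))\,\rho_{D',b+d(\theta)}(\theta)\,db\,d\theta.$$
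Translating $b$ in the inner integral shows that the double integral equals $\Pr(\hat\theta(D')\in S)$. ∎

## S.4 Proof of Theorem 5

We may assume $\alpha\le c/p$, with $c$ small enough that $\mathcal E_D(\theta)\le\alpha$ implies $|\theta-\theta_D|\le1/8$ on regular data. Let $q=\lfloor n/(2p)\rfloor\ge n/(4p)$.

Suppose $L_D$ is $q\mu$-strongly convex within distance $1/4$ of a minimizer of norm at most $\sqrt p$. Then $D$ is regular, because convexity makes $L_D$ grow by at least $(q\mu/8)\min\{r,r^2\}$ at distance $r$.

**The bound in terms of $n_e$.** For $\omega\in\{\pm1\}^p$, let $D_\omega$ contain $q$ copies each of $-\omega_ju_j$ and $\lambda\omega_ju_j$ for every $j$. Up to a constant, its loss is $q\sum_jP(\omega_j\theta_j)$. It is regular with minimizer $\omega/2$, and its gradient is $(n/p)$-Lipschitz.

Run the scheme on all these data sets with the same noise records, and write $\theta^\omega=\hat\theta(D_\omega)$. If $\mathcal E_{D_\omega}(\theta^\omega)\le\alpha$, then
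$$|\theta^\omega-\omega/2|\le1/8,\qquad |\nabla\Phi(\theta^\omega)|=|\nabla L_{D_\omega}(\theta^\omega)|\le n\sqrt{2\alpha/p}.$$
Call $\omega$ good if the excess risk is at most $\alpha$ for both $\omega$ and $-\omega$. By Markov's inequality, with probability at least $0.8$, at least 90% of all $\omega$ are good. For each good $\omega$,
$$\sum_i\big(\ell'(\mathbf e_i^T\theta^\omega)-\ell'(\mathbf e_i^T\theta^{-\omega})\big)\,\mathbf e_i^T(\theta^\omega-\theta^{-\omega})\le6n\sqrt\alpha,\tag{13}$$
and every summand is nonnegative.

If $|\mathbf e_i^T\omega|\ge|\mathbf e_i|/2$, then $\mathbf e_i^T\theta^\omega$ and $\mathbf e_i^T\theta^{-\omega}$ have opposite signs and absolute value at least $|\mathbf e_i|/8$. By (5), the $i$th summand is then at least $c\min\{|\mathbf e_i|,|\mathbf e_i|^2\}$. By the Paley–Zygmund inequality, this condition holds for at least a fraction $3/16$ of all $\omega$. Since $3/16>0.1$, averaging (13) over the good $\omega$ gives
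$$U:=\sum_i\min\{|\mathbf e_i|,|\mathbf e_i|^2\}\le Cn\sqrt\alpha.$$

Splitting the records at norm 1 gives $\sum_i|\mathbf e_i|\le U+\sqrt{n_eU}$. By Corollary 2, $\sum_i|\mathbf e_i|\ge c\sqrt{np/\epsilon}$ with probability at least $1/2$. Some realization satisfies both this bound and the bound on $U$. Therefore
$$n\sqrt\alpha\ge c\min\Big\{\sqrt{\frac{np}\epsilon},\ \frac{np}{\epsilon n_e}\Big\}.$$
This proves the theorem for $n_e\le n$.

**The bound for $n_e>n$.** This is the standard private Assouad argument [1]. By (2), $k\le\mu q/4$. For $\omega\in\{0,1\}^p$, start from $D_{(1,\dots,1)}$ and replace $k$ copies of $\lambda u_j$ by zeros whenever $\omega_j=1$. The minimizer has coordinates $1/2+\eta\omega_j$, where
$$qP'(1/2+\eta)=k\lambda\ell'(\lambda(1/2+\eta)).$$
By (6), $\eta\in[0,1/4]$, so these data sets are regular. The right side is at least $k\mu/2$, so $\eta\ge k\mu/(4q)\ge cp/(\epsilon n)$.

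Decode $\omega_j$ by rounding $\hat\theta_j$ to the nearer of the two possible values. For uniform $\omega$, (1) and (2) show that each coordinate is wrong with probability at least
$$\frac{1-e^2k\delta}{1+e^2}\ge0.1.$$
Hence, for some $\omega$, at least $p/20$ coordinates are wrong with probability at least $0.05$. On that event $|\hat\theta-\theta_D|^2\ge p\eta^2/80$. Regularity gives $\alpha\ge c\min\{1/p,\ p^2/(\epsilon n)^2\}$. ∎

## S.5 Proof of Theorem 6

We return to the original units. Let $D$ be regular. For $\mathbf e\sim N(0,s^2I)$, Gaussian integration by parts gives
$$\mathbb E[\sigma(\mathbf e^T\theta_D)\mathbf e]=s^2\,\mathbb E[\ell''(\mathbf e^T\theta_D)]\,\theta_D.$$
The norm of this vector is at most $\min\{s,s^2\sqrt p\}$. The gradient of the curvature batch at $\theta_D$ therefore has a mean whose squared norm is at most
$$C\min\{nk,\ n^2k^2p/m^2\}.$$
Its total variance is at most $k^2Ns^2p\le Cnk^2p/m$. This obeys the same bound, since $kp\le m\le n$.

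By (4), the gradient of the label batch has norm at most $Q\sqrt p/(2R^2)+|\beta|/R$, which has second moment at most $Cp\tau^2$. By Markov's inequality, with probability at least $0.99$,
$$\Lambda^2:=|\nabla\Phi(\theta_D)|^2\le C\big(n^2\mathcal R/p+p\tau^2\big).$$
Under (3), this implies $\Lambda<\mu n/(32p)$.

Let $r=|\hat\theta-\theta_D|$. Regularity, optimality of $\hat\theta$ and convexity of $\Phi$ give
$$\frac{\mu n}{32p}\min\{r,r^2\}\le n\,\mathcal E_D(\hat\theta)\le\Phi(\theta_D)-\Phi(\hat\theta)\le\Lambda r.$$
Hence $r<1$ and $r\le32p\Lambda/(\mu n)$. It follows that
$$\mathcal E_D(\hat\theta)\le\frac{32p\Lambda^2}{\mu n^2}\le C\Big(\mathcal R+\frac{p^2\log(1/\delta)}{\epsilon^2n^2}\Big).\qquad∎$$
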